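# DECENTRALIZED LIPSCHITZ CONVEX OPTIMIZATION IN EVERY NORM WITH PURE DIFFERENTIAL PRIVACY AND FEW BITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes, each holding $r$ records, that minimize an average of convex losses over a jointly connected time-varying directed network. The feasible set is any convex body in $\mathbb R^d$. We assume only that its diameter and the Lipschitz constant of the losses are at most one in some norm. For $0<\epsilon\le1$ we give a protocol, using public randomness, whose entire transcript is $\epsilon$-differentially private at the record level. Each node originates at most $\epsilon r+\tilde O(1)$ bits in the whole run, and the excess risk is
$$\tilde O\Big(\sqrt{\tfrac{d}{n\epsilon r}}+\tfrac{d}{\epsilon r\sqrt n}\Big).$$
For the population risk of independent records, this rate is optimal up to logarithms in the worst case over norms, provided that $\epsilon$ is constant or $\epsilon r\le d$. Without privacy, the same method reaches error $\alpha$ in every norm with $\tilde O(d/\alpha^2)$ originated bits in expectation, regardless of $n$. The main tool is a Sudakov-type covering inequality for log-concave measures. It allows gradients to be compressed to polylogarithmically many bits per iteration on average in any geometry. The protocols are not computationally efficient.

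**Key words.** Decentralized optimization, Differential privacy, Communication complexity, Gradient compression, Log-concave measures

**AMS subject classifications.** 68P27, 68Q11, 90C25, 52A23

## 1. Introduction.

In decentralized learning, a network of nodes solves
$$\min_{x\in\mathcal X}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\frac1r\sum_{k=1}^r\ell(x;\xi_{ik}),\tag{1.1}$$
where the records $\xi_{i1},\dots,\xi_{ir}$ belong to node $i$. Messages must be short, and they must reveal little about any record. Ribero, Chen and Vikalo [22] proposed treating these two requirements as allies. They sparsify the messages and charge the privacy budget only for the coordinates that are sent.

We ask how far this principle goes. Can a node pay for privacy only by the transmitted bit and still reach the best possible accuracy? The difficulty is that $\mathcal X$ is an arbitrary convex set. Sending one coordinate of a gradient works well on a cube. A general polytope or spectrahedron has no preferred coordinates, and replacing it by a Euclidean ball can lose a polynomial factor in $d$.

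We show that the principle holds in every geometry once sparsification over coordinates is replaced by sparsification over *resolutions*. A node sends a description of its gradient of length about $p$ with probability about $1/p$. The code adapts to the current state of the optimizer, and each bit costs about $1/r$ in privacy.

For convex 1-Lipschitz losses on a body of diameter at most one, in an arbitrary norm, our results are as follows. They use public randomness and unrestricted local computation.

- We give a purely $\epsilon$-private protocol, for $\epsilon\le1$, in which each node originates at most $\epsilon r+\tilde O(1)$ bits. Its excess risk is $\tilde O(\sqrt{d/(n\epsilon r)}+d/(\epsilon r\sqrt n))$ (Theorem 2.9).
- For population risk on the cube, we prove a lower bound that matches up to logarithms when $\epsilon$ is constant or $\epsilon r\le d$ (Theorem 2.10). For $\epsilon=1$ and $r\ge d$, about one bit per record therefore achieves $\tilde O(\sqrt{d/(nr)})$. This is the worst-case rate of a nonprivate learner holding all the data.
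- Without privacy, $\tilde O(d/\alpha^2)$ expected bits in total suffice for error $\alpha$ (Corollary 2.8).
- We prove the covering inequality on which these results rest (Theorem 2.3).

**Notation.** We write $\|\cdot\|$ for the given norm, $B$ for its unit ball, and $\|\cdot\|_*$, $B^\circ$ for their duals. The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector. $\mathcal N(S,W)$ is the least number of translates of $W$ that cover $S$. The letters $c,C$ denote absolute constants. The symbol $\tilde O$ hides powers of $\log(2ndr/\epsilon)$, or of $\log(2d/\alpha)$ in nonprivate statements.

### 1.1. Related work and significance.

Record-level privacy without a trusted server has mostly been studied for the Euclidean norm and $\delta>0$. There the optimal population risk is $\tilde\Theta(1/\sqrt{nr}+\sqrt{d\log(1/\delta)}/(\epsilon r\sqrt n))$ [15, 11]. The algorithms of [11] send dense vectors in every round, and the cutting-plane method of [23] sends $\tilde O(d^2)$ bits per node. John's theorem transfers the Euclidean rate to any norm at the cost of a factor $\sqrt d$, but the resulting protocols keep their dense messages and need $\delta>0$.

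For $\delta=0$, optimal methods such as [3, 14] protect only the final output and rely on a curator. Privacy and communication were optimized jointly for Euclidean mean estimation and frequency estimation in [7].

The study of the bit complexity of convex optimization goes back to Tsitsiklis and Luo [25], whose center-of-gravity protocol uses $\tilde O(d^2)$ bits. Gradient compression and local privacy are well understood for $\ell_p$ norms [16, 1], and statistical query methods handle general bodies at polynomial cost in $d$ [10]. For a general norm, two nodes and fixed accuracy, the best bound we can derive from earlier methods is $\tilde O(d^{3/2})$ bits, by John's theorem and accelerated smoothing. Corollary 2.8 gives $\tilde O(d)$, which is the cost of writing down the answer up to logarithms.

Several of our ingredients are known:

- The optimizer is continuous exponential weights, or equivalently mirror descent with the entropic barrier [6].
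- Bias is removed by randomized multilevel Monte Carlo [21], which was applied to gradient compression in [26].
- The encoders use the exponential mechanism [17], nets at several scales as in [5], and private minimal random coding [24].
- The lower bound is a Fisher information argument in the style of [2].

Theorem 2.3 is a form of the Sudakov minoration conjectured for log-concave measures in [13, 18], for bounded support and with logarithmic losses. We derive it from [9, 12, 19] and a Gaussian comparison due to Bizeul and Klartag [4]. We know of no earlier use of such an inequality in communication or privacy.

**Organization.** Subsection 2.1 describes the model and the encoders. Subsection 2.2 treats consensus and subsection 2.3 treats optimization. Section 3 contains the proofs, and section 4 discusses what remains open.

## 2. Private and Communication Efficient Algorithms in Every Norm.

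### 2.1. Preliminaries.

**Networks.** As in [22], we assume that the union of the directed graphs over each window of $\mathcal B$ steps is strongly connected. A node *posts* a message by flooding it, which reaches every node within $n\mathcal B$ steps. We count the bits that each node posts. Relayed copies are not counted, and they reveal nothing further.

The nodes know $\mathcal X$, the norm and the parameters, and they share a public random string. A posted message may depend on the sender's records, its private coins, the public string and earlier messages. The transcript is a finite bit string. The output is a function of the transcript and the public string.

**Definition 2.1** (Differential privacy). *A protocol is $\epsilon$-DP if, for every value of the public string, replacing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.*

Thus an adversary may read every link. Throughout, $0<\epsilon\le1$.

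**Assumption 2.2.** $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has $\|\cdot\|$-diameter at most 1. Each loss $\ell(\cdot;\xi)$ is convex and 1-Lipschitz on $\mathcal X$ with respect to $\|\cdot\|$.

For other values of the diameter and the Lipschitz constant, all risks scale by their product. The entrywise gradient bound of [22] corresponds to $\|\cdot\|=\|\cdot\|_1$.

**Encoders.** Fix a number $Q\ge\max\{16,4d\}$ and put $L=\ln Q$. Let $\mu$ be a log-concave probability density whose support has diameter at most 1. For $X\sim\mu$, define
$$\Lambda(u)=\ln\mathbb E\,e^{\langle u,X-\mathbb EX\rangle},\qquad \Psi(u)=\max\{\Lambda(u),\Lambda(-u)\},\qquad W_q=\{u:\Psi(u)\le q\}.$$
The function $\Psi$ is convex, even, nonnegative and 1-Lipschitz for $\|\cdot\|_*$. By Hoeffding's lemma,
$$\Psi(u)\le\min\{\|u\|_*,\ \|u\|_*^2/8\}.\tag{2.1}$$

In our algorithm, $\Psi(u)$ measures the damage done by an error $u$ in an update. Approximating a gradient in $\|\cdot\|_*$ takes order $d$ bits. The next theorem shows that approximating it in the sense of $\Psi$ takes far fewer.

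**Theorem 2.3.** *For every such $\mu$ and all $s,q>0$,*
$$\ln\mathcal N(sB^\circ,W_q)\le C\log^8(2d)\,\frac{s^2}{q}.$$

An *encoder* maps $g\in B^\circ$ to a random message, which is publicly decoded to a vector $y$. We call it *$M$-stable* if, for every value of the public string, changing $g$ to $g'$ changes each message probability by a factor of at most $e^{M\|g-g'\|_*}$.

**Lemma 2.4.** *There is an absolute constant $C_0\ge1$ such that, with $A=C_0L^{10}$ and $K=C_0L^3$, the following encoders exist for every such $\mu$.*

*(a) (Net encoder.) For $\frac12<p\le Q$ and $s>0$, there is an $Ap$-stable encoder that uses at most $Ap$ bits and satisfies*
$$\mathbb E\,\Psi(s(y-g))\le s^2/p+s/Q.$$

*(b) (Gaussian encoder.) For $1/Q\le p\le Q$, there is a $C_0Lp$-stable encoder that uses at most $C_0L(p+1)$ bits. Its output can be coupled with a centered Gaussian vector $Z$ of covariance at most $\mathrm{Cov}(\mu)^{-1}$ so that $\mathbb E\|y-g-Z/p\|_*\le1/Q$. For $0<s\le p/K$,*
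$$\mathbb E\,\Psi(s(y-g))\le K^2s^2d/p^2+2s/Q.$$

The net encoder is biased, but its error does not depend on the dimension. The Gaussian encoder is almost unbiased.

### 2.2. Differentially private consensus.

Suppose that the records are vectors in $B^\circ$, and let $g_i$ be their mean at node $i$. Take $\mu$ uniform on $B/2$. Set
$$Q=Q_0\,(ndr/\epsilon)^2,\tag{2.2}$$
where $Q_0$ is a sufficiently large absolute constant. Each node posts one Gaussian encoding $y_i$ of $g_i$, with $p=\epsilon r/(2C_0L)$.

**Theorem 2.5.** *This protocol is $\epsilon$-DP, each node posts at most $\epsilon r+CL$ bits, and*
$$\mathbb E\Big\|\frac1n\sum_i y_i-\frac1n\sum_i g_i\Big\|_*\le CL^3\frac{d}{\epsilon r\sqrt n}.$$

### 2.3. Differentially private optimization.

The algorithm has two parameters: a finest resolution $P>0$ and an integer $N\ge1$. We require $Q\ge\max\{16,4d,4N,4P,1/P\}$ and set
$$J=\max\{0,\lceil\log_2P\rceil\},\qquad T=2^JN,\qquad V=\frac1P+\frac d{P^2},$$
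$$p_j=2^{j-J}P,\qquad s_j=2^{j+3}\eta,\qquad\text{with $\eta$ chosen so that }\ s_J=\frac1K\sqrt{\frac d{NV}}.$$
Then $J+1\le2L$ and $s_J\le P/K$. If $J\ge1$, then also $p_0>\frac12$.

For $0\le j<J$, *level $j$* means the net encoder with parameters $(p_j,s_j)$. Level $J$ is the Gaussian encoder with parameter $P$. Level $-1$ sends nothing and outputs $0$.

---

**Algorithm 2.1** Multiresolution private optimization

1. From the public string, draw independent pairs $(i_t,j_t)$ for $t=1,\dots,T$. The node $i_t$ is uniform. Independently, $j_t=j$ with probability $2^{-j-1}$ for $0\le j\le J$; with the remaining probability, iteration $t$ is idle.
2. Set $\theta_1=0$. For $t=1,\dots,T$:
   - Let $\mu_t$ be the density on $\mathcal X$ proportional to $e^{-\langle\theta_t,x\rangle}$, and let $x_t$ be its mean.
   - If the iteration is idle, set $u_t=0$.
   - Otherwise, node $i_t$ computes the average $g_t$ of subgradients of its $r$ losses at $x_t$, using a fixed selection rule for each loss. It posts encodings $y$ and $y'$ of $g_t$ at levels $j_t$ and $j_t-1$, both built for $\mu_t$. Set $u_t=2^{j_t+1}\eta\,(y-y')$.
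   - Set $\theta_{t+1}=\theta_t+u_t$.
3. Output $\bar x=\frac1T\sum_tx_t$.

---

The *private version* uses (2.2), $N=n$ and $P=\epsilon r/(48AL^2)$. These values meet the requirement on $Q$ when $Q_0$ is large. The private version also checks the schedule before it starts. If some pair $(i,j)$ occurs more than $6L\,2^{J-j}$ times, nothing is posted and the output is $x_1$.

#### 2.3.1. Privacy guarantees.

**Theorem 2.6.** *Under Assumption 2.2, the private version is $\epsilon$-DP, and each node posts at most $\epsilon r+CL^2$ bits.*

*Proof.* Fix the public string, and suppose that the schedule passes the check. The stability constants of all messages of one node sum to at most
$$\sum_{j=0}^J6L\,2^{J-j}\cdot2Ap_j=12L(J+1)AP\le\epsilon r/2.$$
Earlier messages determine $x_t$ and the encoders. Given those messages, replacing a record of node $i$ changes its gradient by at most $2/r$ in $\|\cdot\|_*$, and changes nothing at other nodes. The probability of a transcript is the product of the conditional probabilities of its messages. It therefore changes by a factor of at most $e^\epsilon$.

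The same sum bounds the number of bits, apart from $C_0L$ extra bits in each of at most $6L$ Gaussian messages. ∎

#### 2.3.2. Convergence guarantees.

Write $f^*=\min_{\mathcal X}f$.

**Theorem 2.7.** *Under Assumption 2.2, Algorithm 2.1 satisfies*
$$\mathbb Ef(\bar x)-f^*\le CL^4\sqrt{dV/N}.$$

**Corollary 2.8.** *Under Assumption 2.2, for every $n$ and every $\alpha\in(0,1)$, there is a protocol with $\mathbb Ef(\bar x)-f^*\le\alpha$ in which all nodes together post $\tilde O(d/\alpha^2)$ bits in expectation.*

*Proof.* Take $P=d$, $Q=Q_0(d/\alpha)^4$ and $N=\lceil CL^8/\alpha^2\rceil$. Then $V=2/d$, so Theorem 2.7 gives error at most $\alpha$. The expected number of bits is at most $T\sum_j2^{-j-1}\cdot3Ap_j\le3LANd$. ∎

In this protocol an iteration costs $O(L^{11})$ bits on average, whatever the norm.

#### 2.3.3. Utility-privacy tradeoff.

When the records are independent, with possibly different distributions, put $F(x)=\mathbb Ef(x)$ and $F^*=\min_{\mathcal X}F$.

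**Theorem 2.9.** *Under Assumption 2.2, the private version satisfies, for every dataset,*
$$\mathbb Ef(\bar x)-f^*\le CL^{16}\Big(\sqrt{\frac d{n\epsilon r}}+\frac d{\epsilon r\sqrt n}\Big).$$
*If the records are independent, the same bound holds for $\mathbb EF(\bar x)-F^*$.*

**Theorem 2.10.** *Let $\mathcal X=[-\frac12,\frac12]^d$ with the $\ell_\infty$ norm. There is a family of linear losses satisfying Assumption 2.2 with the following property. For every $\epsilon$-DP protocol with output $\hat x\in\mathcal X$, however much it communicates, some distribution of i.i.d. records gives*
$$\mathbb EF(\hat x)-F^*\ge c\min\Big\{1,\ \sqrt{\frac d{nr}}+\frac d{\epsilon r\sqrt n}\Big\}.$$
*Without privacy, the bound holds with the last summand removed.*

For constant $\epsilon$, the two theorems match up to logarithms for all $n,r,d$. They also match when $\epsilon r\le d$. In that range the second term dominates, and optimization attains the rate that Theorem 2.5 gives for a single consensus step.

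Optimality here is in the worst case over norms. Particular norms can admit faster rates, as the Euclidean results above show.

## 3. Formal proofs.

We use four published results. Here $\lambda=\log(2d)$, and a random vector is *isotropic* if it has mean zero and identity covariance.

**(F1)** (Klartag [12].) For a log-concave $X$ with covariance $\Sigma$ and a smooth function $\varphi$,
$$\mathrm{Var}\,\varphi(X)\le C\lambda\|\Sigma\|_{op}\,\mathbb E|\nabla\varphi(X)|^2.$$

**(F2)** (Eldan and Lehec [9].) For an isotropic log-concave $X$ and any norm, $\mathbb E\|X\|\le C\tau_d\sqrt\lambda\,\mathbb E\|G\|$. Here $\tau_d$ is the supremum of $\|\mathbb E\langle X,u\rangle XX^\top\|_F$ over all such $X$ and all $|u|=1$.

**(F3)** (Milman [19].) For symmetric convex bodies $S,W\subset\mathbb R^d$,
$$\ln\mathcal N(S,W)\le C\lambda^2\ln\mathcal N\big(W^\circ,S^\circ/(C\lambda)\big).$$

**(F4)** (Milman [20].) For an isotropic log-concave $X$ and $1\le q\le\max\{2,d\}$,
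$$\mathbb E_G\big(\mathbb E_X|\langle G,X\rangle|^q\big)^{1/q}\le C\lambda^2\sqrt{qd}.$$

We also use Borell's inequality $\|Y\|_{L^k}\le C(k/q)\|Y\|_{L^q}$, valid for real log-concave $Y$ and $k\ge q\ge1$. Finally, for centered $Y$ and $|a|\le1$, the exponential series gives
$$\mathbb Ee^{aY}\le1+a^2\,\mathbb Ee^{|Y|}.\tag{3.1}$$

### 3.1. The covering inequality.

The plan is to show that a few samples determine the mean of a log-concave measure in any norm. This bounds the number of distinguishable means among the tilts of $\mu$. Duality then converts that bound into a cover of the gradients.

We begin with a third-moment estimate. Let $Y$ be centered and log-concave with covariance $\Sigma$, let $|u|=1$, and put $T_u=\mathbb E\langle Y,u\rangle YY^\top$. By Cauchy–Schwarz and (F1),
$$\|T_u\|_F^2=\mathbb E\big[\langle Y,u\rangle\langle T_uY,Y\rangle\big]\le\|\Sigma\|_{op}^{1/2}\big(C\lambda\|\Sigma\|_{op}^2\|T_u\|_F^2\big)^{1/2}.$$
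Hence
$$\|T_u\|_F^2\le C\lambda\|\Sigma\|_{op}^3,\qquad\text{and in particular }\tau_d\le C\sqrt\lambda.\tag{3.2}$$

The first inequality in the next lemma is a form of the comparison in [4]. We include a proof.

**Lemma 3.1.** *Let $\nu$ be a log-concave density with mean $a$, covariance $\Sigma$ and support of diameter at most 1. Then $\mathbb E\|\Sigma^{1/2}G\|\le C\lambda$. For independent $X_1,\dots,X_k\sim\nu$,*
$$\mathbb E\Big\|\frac1k\sum_{l=1}^kX_l-a\Big\|\le\frac{C\lambda^2}{\sqrt k}.$$

*Proof.* Change coordinates, and the norm with them, so that $\nu$ is isotropic. Its support then lies in $B$.

Run Eldan's stochastic localization [8] with the inverse covariance as control:
$$d\nu_t(x)=\nu_t(x)\langle x-a_t,\Sigma_t^{-1}db_t\rangle,\qquad\nu_0=\nu.$$
Here $b_t$ is a Brownian motion, and $a_t,\Sigma_t$ are the mean and covariance of $\nu_t$. Stop at the first time $\tau$ at which $\|\Sigma_t-I\|_{op}=\frac12$.

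Until that time, $\nu_t$ equals $\nu$ times the exponential of a concave quadratic. So it is log-concave and supported in $B$. Itô's formula gives
$$da_t=db_t,\qquad d\Sigma_t=\sum_lH_l\,db_{t,l}-I\,dt,\qquad H_l=\mathbb E\langle Y,\Sigma_t^{-1}e_l\rangle YY^\top,$$
where $Y+a_t\sim\nu_t$. For a unit vector $u$, (3.2) gives
$$\sum_l|H_lu|^2=\|T_u\Sigma_t^{-1}\|_F^2\le v:=C\lambda.$$

Let $M_t$ be the martingale $\Sigma_t-I+tI$, stopped at $\tau$. The second derivative of $\mathrm{tr}\,e^M$ in a direction $H$ is at most $\mathrm{tr}(e^MH^2)$. Itô's formula and Grönwall's inequality therefore give $\mathbb E\,\mathrm{tr}\,e^{\gamma M_t}\le d\,e^{\gamma^2vt/2}$ for all real $\gamma$.

For $t\le\frac14$, the event $\tau\le t$ implies $\|M_t\|_{op}\ge\frac14$. Its probability is thus at most $2d\,e^{-1/(32vt)}$, which is at most $\frac14$ for $t=c/\lambda^2$. Outside this event, $b_t=a_t\in B$. Hence $\|G\|\le C\lambda$ with probability at least $\frac34$. The mean of the norm of a Gaussian vector is at most a constant times its median, which proves the first claim.

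The vector $k^{-1/2}\sum_l(X_l-a)$ is isotropic and log-concave. The second claim now follows from (F2) and (3.2). ∎

*Proof of Theorem 2.3.* Translate so that $\mu$ has mean zero. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. For $q\ge1$, put
$$S_q=\{x:\Lambda^*(x)\le q\},\qquad D_q=S_q-S_q.$$
Then $D_q$ is a symmetric convex body, and $\pm S_q\subset D_q\subset B$.

*Step 1: covering $D_q$.* Since $\mu$ has a density, $\Lambda^*$ is finite only in the interior of the support. So each $x\in S_q$ is the mean of an exponential tilt $\nu_x$ of $\mu$. This tilt is log-concave, and $\mathrm{KL}(\nu_x\|\mu)=\Lambda^*(x)\le q$.

Let $0<\rho\le1$ and $k=\lceil C\lambda^4/\rho^2\rceil$. Let $E_x$ be the set of $k$-tuples whose average is at distance less than $\rho/2$ from $x$. By Lemma 3.1, $\nu_x^{\otimes k}(E_x)\ge\frac12$. Data processing gives
$$kq\ge\tfrac12\ln\frac1{\mu^{\otimes k}(E_x)}-\ln2,$$
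so $\mu^{\otimes k}(E_x)\ge\frac14e^{-2kq}$.

For $\rho$-separated points $x$, the sets $E_x$ are disjoint. Hence $\mathcal N(S_q,\rho B)\le4e^{2kq}$. Taking differences of net points yields
$$\ln\mathcal N(D_q,\rho B)\le C\lambda^4q/\rho^2.$$

*Step 2: duality.* By (F3),
$$\ln\mathcal N(B^\circ,\rho D_q^\circ)\le C\lambda^8q/\rho^2.\tag{3.3}$$
This also holds for $\rho>1$, because $B^\circ\subset D_q^\circ$.

*Step 3: comparison with $W_q$.* Let $q\ge1$ and $u\in qD_q^\circ$. For $x\in S_q$ we have $\langle u,x\rangle-\Lambda^*(x)\le q$. If $\Lambda^*(x)=\gamma q$ with $1<\gamma<\infty$, then $x/\gamma\in S_q$ by convexity, so $\langle u,x\rangle-\Lambda^*(x)\le0$. Taking the supremum over $x$ gives $\Lambda(u)\le q$. Thus $qD_q^\circ\subset W_q$, and (3.3) with $\rho=q/s$ proves the theorem for $q\ge1$.

For $u\in D_1^\circ$, the same argument gives $\mathbb Ee^{|\langle u,X\rangle|}\le2e\le6$. By (3.1), $\sqrt{q/6}\,D_1^\circ\subset W_q$ for $q<1$. Apply (3.3) to $D_1$ with $\rho=\sqrt{q/6}/s$. ∎

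### 3.2. The encoders.

Put $\beta=Q^{-10}$.

*Proof of Lemma 2.4(a).* We select the output in stages. Later stages work at higher precision, but they search smaller nets, so the total privacy cost stays proportional to $p$.

Set
$$q=s^2/p,\qquad k=\max\{6,\lceil\log_2p\rceil\},\qquad W=\frac{W_q}{s(k+1)}.$$
For $0\le l<k$, cover $2^{-l}B^\circ$ by translates of $W/2$, and move each center to a point of $2^{-l}B^\circ$ in its translate. By Theorem 2.3, this gives a set $\mathcal C_l\subset2^{-l}B^\circ$ with
$$2^{-l}B^\circ\subset\mathcal C_l+W,\qquad\ln|\mathcal C_l|\le CL^{10}4^{-l}p.$$

Let $m_l=2^{l+1}\ln(k|\mathcal C_l|/\beta)$ and $y_0=0$. At stage $l$, choose $z\in\mathcal C_l$ with probability proportional to
$$\exp\big(-m_l\,\mathrm{dist}_*(g,\ y_l+z+(l+1)W)\big),$$
where $\mathrm{dist}_*$ is distance in $\|\cdot\|_*$. Set $y_{l+1}=y_l+z$. The message lists the $k$ choices, and the output is $y=y_k$.

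*Stability and length.* The distance is 1-Lipschitz in $g$, so stage $l$ is $2m_l$-stable. Since $2^k\le128p$,
$$2\sum_lm_l\le CL^{10}p+C2^kL\le Ap.$$
Similarly, $\sum_l\lceil\log_2|\mathcal C_l|\rceil\le Ap$.

*Accuracy.* Consider the statement
$$g\in y_l+lW+2^{-l}B^\circ,$$
which holds for $l=0$. If it holds for $l$, some candidate at stage $l$ has distance zero. The chosen candidate then has distance greater than $2^{-l-1}$ with probability at most $|\mathcal C_l|e^{-m_l2^{-l-1}}=\beta/k$. So the statement holds for $l=k$ with probability at least $1-\beta$.

Our choice of $k$ gives $s(k+1)2^{-k}\le\sqrt q$. By (2.1), $2^{-k}B^\circ\subset W$. Therefore $s(y-g)\in W_q$ with probability at least $1-\beta$. We always have $\|y-g\|_*\le3$, so the remaining event adds at most $3s\beta\le s/Q$ to the expectation. ∎

*Proof of Lemma 2.4(b).* By John's theorem, choose coordinates in which $\|x\|\le|x|\le\sqrt d\,\|x\|$. Put
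$$\Gamma=\mathrm{Cov}(\mu)+I/d,\qquad Z=\Gamma^{-1/2}G,\qquad\tilde B=\Gamma^{-1/2}B.$$
These objects have three properties:

- We have $\|Z\|_*\le d|G|$.
- The body $\tilde B$ contains the Euclidean ball of radius $\frac12$, since $|\Gamma^{1/2}u|^2\le2\|u\|_*^2$.
- By Lemma 3.1, $\mathbb E\|\Gamma^{1/2}G\|\le CL$. Hence $\Pr(G\in w\tilde B)\ge\frac12$ for some $w\le CL$.

*Step 1: nearly Gaussian noise with a Lipschitz log-density.* Let $\rho=\sqrt{2\ln(1/\beta)}$ and $R=w+2\rho$. Write $\Delta(z)$ for the Euclidean distance from $z$ to $R\tilde B$, and define
$$U(z)=\max_{x\in R\tilde B}\big(\langle z,x\rangle-\tfrac12|x|^2\big)=\tfrac12|z|^2-\tfrac12\Delta(z)^2.$$
The body $R\tilde B$ contains the $\rho$-neighborhood of $w\tilde B$. Gaussian isoperimetry therefore gives $\Pr(\Delta(G)>t)\le e^{-(t+\rho)^2/2}$, and so
$$\mathbb Ee^{\Delta(G)^2/2}\le1+\int_0^\infty te^{t^2/2-(t+\rho)^2/2}\,dt\le1+\beta.$$
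Consequently, a vector $\zeta$ with density proportional to $e^{-U}$ is within total variation $\beta$ of $G$.

Let $\mathsf P_g$ be the law of $g+\Gamma^{-1/2}\zeta/p$. The formula for $U$ as a maximum shows that $d\mathsf P_g/d\mathsf P_{g'}\le e^{Rp\|g-g'\|_*}$.

*Step 2: compression.* From fresh public randomness, draw $\lceil e^{2Rp}/\beta^2\rceil$ independent points from $\mathsf P_0$. Select one with probability proportional to the weight $\omega=d\mathsf P_g/d\mathsf P_0$, and send its index. For every codebook, this selection is $2Rp$-stable. It uses at most $CL(p+1)$ bits.

Let $\bar\omega$ be the average weight in the codebook. Replacing the normalizer $\bar\omega$ by 1 would give each event exactly its $\mathsf P_g$-probability. So the law of the selected point is within total variation $\mathbb E|\bar\omega-1|$ of $\mathsf P_g$. Since $\omega\le e^{Rp}$ and $\mathbb E\omega=1$, this distance is at most $\beta$.

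*Step 3: clipping.* Put $Y=g+Z/p$ and $h=1+d^{3/2}/p$, so that $\mathbb E\|Y\|_*^2\le h^2$. The output $y$ is the selected point if its dual norm is at most $H=h/\sqrt\beta$, and zero otherwise.

Couple the selected point with $Y$ so that they agree with probability at least $1-2\beta$. Then
$$\mathbb E\|y-Y\|_*\le4\beta H+h^2/H=5h\sqrt\beta\le1/Q.$$

*Step 4: the bound on $\Psi$.* Let $q=K^2s^2d/p^2\le d$ and $q'=\max\{q,2\}$. The covariance of $Z$ is at most $\mathrm{Cov}(\mu)^{-1}$. By (F4) and Gaussian concentration, with probability at least $1-\beta$,
$$\|\langle Z,X-\mathbb EX\rangle\|_{L^{q'}(\mu)}\le CL^{5/2}\sqrt{q'd}.$$

On this event, put $\phi=K^{-1}\sqrt{q'/d}\,\langle Z,X-\mathbb EX\rangle$. Then $\|\phi\|_{L^{q'}}\le cq'$, and $c$ can be made as small as we wish by increasing $C_0$. Borell's inequality gives
$$\mathbb E_\mu e^{|\phi|}\le e^{cq'}+\sum_{l>q'}\frac{(Ccl)^l}{l!}\le e^{cq'}+\tfrac12.$$

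Note that $\langle sZ/p,X-\mathbb EX\rangle=\sqrt{q/q'}\,\phi$. If $q\ge2$, the last display is at most $e^q$. If $q<2$, it is at most 2, and (3.1) applies with $a=\pm\sqrt{q/2}$. In both cases $\Psi(sZ/p)\le q$.

By (2.1) and Cauchy–Schwarz, the exceptional event contributes at most $sh\sqrt\beta\le s/Q$. Passing from $Y$ to $y$ adds at most $s/Q$, because $\Psi$ is 1-Lipschitz. ∎

### 3.3. Consensus and convergence.

*Proof of Theorem 2.5.* Replacing one record moves $g_i$ by at most $2/r$. Privacy and the bit count follow from Lemma 2.4(b).

For the error, let $X$ be uniform on $B/2$, and let $x_u$ maximize $\langle u,\cdot\rangle$ on $B/2$. The set $\frac34x_u+\frac18B$ has probability $4^{-d}$, and $\langle u,\cdot\rangle\ge\|u\|_*/4$ on it. Hence $\|u\|_*\le16\|\langle u,X\rangle\|_{L^d}$.

By (F4) with $q=d$, we get $\mathbb E\|Z\|_*\le CL^2d$. Couple the nodes' outputs independently with copies of $Z$. The error is then at most $CL^2d/(p\sqrt n)+1/Q$, which gives the claim. ∎

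*Proof of Theorem 2.7.* Write $\Lambda_t,\Psi_t$ for the functions associated with $\mu_t$. Each $x_t$ is an interior point, so $g_t\in B^\circ$.

*Regret.* Put $\Phi_t=\ln\int_{\mathcal X}e^{-\langle\theta_t,x\rangle}dx$. Then
$$\Phi_{t+1}-\Phi_t=-\langle u_t,x_t\rangle+\Lambda_t(-u_t).$$
Let $x^*$ minimize $f$, and let $x'$ be the centroid of $(1-1/Q)x^*+\mathcal X/Q$. Then $f(x')\le f^*+1/Q$.

Restricting the integral to this smaller body and applying Jensen's inequality gives $\Phi_{T+1}-\Phi_1\ge-dL-\langle\theta_{T+1},x'\rangle$. Therefore
$$\sum_t\langle u_t,x_t-x'\rangle\le dL+\sum_t\Lambda_t(-u_t).\tag{3.4}$$

*Mean of an update.* Condition on earlier iterations and on $i_t$. Let $y_j$ denote an output of level $j$. The expectation over $j_t$ telescopes:
$$\mathbb Eu_t=\eta\sum_{j=0}^J(\mathbb Ey_j-\mathbb Ey_{j-1})=\eta\,\mathbb Ey_J.$$
By Lemma 2.4(b), this is within $\eta/Q$ of $\eta g_t$. Averaging over $i_t$ and using convexity,
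$$\mathbb E\langle u_t,x_t-x'\rangle\ge\eta\big(\mathbb Ef(x_t)-f^*-2/Q\big).\tag{3.5}$$

*Cost of an update.* Under the same conditioning, put $e_j=\mathbb E\Psi_t(s_j(y_j-g_t))$. When $j_t=j$,
$$u_t=\tfrac14s_j(y_j-g_t)-\tfrac12s_{j-1}(y_{j-1}-g_t).$$
Since $\Psi_t$ is convex and even and vanishes at zero,
$$\mathbb E\Lambda_t(-u_t)\le e_{-1}+\sum_{j=0}^J2^{-j}e_j.$$

By (2.1), $e_{-1}\le2\eta^2\le\eta s_J/P$. Since $2^{-j}s_j=8\eta$ and $s_j/p_j=s_J/P$, Lemma 2.4 gives
$$2^{-j}e_j\le8\eta\Big(\frac{s_J}P+\frac1Q\Big)\quad(j<J),\qquad 2^{-J}e_J\le8\eta\Big(\frac{K^2s_Jd}{P^2}+\frac2Q\Big).$$
Summing over the levels,
$$\mathbb E\Lambda_t(-u_t)\le C\eta\,(K^2s_JV+L/Q).\tag{3.6}$$

Combine (3.4)–(3.6), and divide by $\eta T=s_JN/8$. By convexity of $f$,
$$\mathbb Ef(\bar x)-f^*\le\frac{8dL}{s_JN}+CK^2s_JV+\frac{CL}Q\le CKL\sqrt{\frac{dV}N}.$$
The last step uses the choice of $s_J$ and the inequality $\sqrt{dV/N}\ge(PN)^{-1/2}\ge1/Q$. ∎

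### 3.4. The tradeoff and its converse.

*Proof of Theorem 2.9.* The number of occurrences of a pair $(i,j)$ is binomial with mean $2^{J-j-1}$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So the schedule check fails with probability at most $n(J+1)2^{-6L}\le1/Q$.

The excess risk always lies in $[0,1]$, so the check adds at most $1/Q$ to the bound of Theorem 2.7. Substituting $N=n$ and $P=\epsilon r/(48C_0L^{12})$ proves the first claim.

For the second claim, put $\Delta(x)=(f-F)(x)-(f-F)(x_1)$. This function is 2-Lipschitz. At each point it is an average of $nr$ independent centered terms bounded by 2.

The set $\mathcal X$ has a $1/(nr)$-net with at most $(3nr)^d$ points. Hoeffding's inequality then gives $\mathbb E\sup|\Delta|\le C\sqrt{dL/(nr)}$. Finally,
$$F(\bar x)-F^*\le f(\bar x)-f^*+2\sup|\Delta|.\qquad∎$$

*Proof of Theorem 2.10.* A record is a pair $(l,\sigma)\in[d]\times\{\pm1\}$, with loss $-\sigma x_l$. For $\vartheta\in[-\frac12,\frac12]^d$, give this record probability $(1+\sigma\vartheta_l)/(2d)$. Then
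$$F(\hat x)-F^*=\frac1d\Big(\tfrac12\|\vartheta\|_1-\langle\vartheta,\hat x\rangle\Big).\tag{3.7}$$
We will bound the average risk under a prior on $\vartheta$, so we may fix the public string. Let $\Pi$ be the transcript.

*Information in the transcript.* The score of a record is the vector with entry $\sigma/(1+\sigma\vartheta_l)$ in position $l$ and zeros elsewhere. It is centered, and its covariance is at most $2I/d$. Let $S_i$ be the sum of the scores at node $i$, and let $h_i=\mathbb E[S_i\mid\Pi]$. By Jensen's inequality, $\mathbb E|h_i|^2\le2r$.

By privacy, the ratio of the posterior to the prior probability of each value of one record differs from 1 by at most $e^\epsilon-1\le2\epsilon$. By Cauchy–Schwarz, the posterior mean of that record's score has length at most $2\epsilon\sqrt{2/d}$. Hence also $|h_i|^2\le8\epsilon^2r^2/d$.

The probability of a transcript is a product with one factor per node. The nodes' datasets therefore remain independent given $\Pi$. For $i\ne i'$ this gives $\mathbb E\langle h_i,h_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$. Thus $h=\sum_ih_i$ satisfies
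$$\mathbb E|h|^2\le\mathcal I:=n\min\{2r,\ 8\epsilon^2r^2/d\}.$$

The derivative of $\mathbb E_\vartheta\hat x_l$ in $\vartheta_l$ is the expectation of $\hat x_l$ times the $l$th coordinate of $h$. Since $|\hat x_l|\le\frac12$,
$$\sum_l\big|\partial_{\vartheta_l}\mathbb E_\vartheta\hat x_l\big|\le\tfrac12\sqrt{d\mathcal I}.$$

*Averaging over the prior.* Draw $\vartheta$ uniformly from $[-a,a]^d$, where $a=\frac12\min\{1,\sqrt{d/\mathcal I}\}$. Integration by parts gives
$$\mathbb E\langle\vartheta,\hat x\rangle=\sum_l\mathbb E\Big[\frac{a^2-\vartheta_l^2}2\,\partial_{\vartheta_l}\mathbb E_\vartheta\hat x_l\Big]\le\frac{a^2}4\sqrt{d\mathcal I}.$$
By (3.7), the average excess risk is at least $a/4-(a^2/4)\sqrt{\mathcal I/d}\ge a/8$. This is the claimed bound. Without privacy, the same proof applies with $\mathcal I=2nr$. ∎

## 4. Conclusion.

For Lipschitz convex losses in any norm, one multiresolution code provides both compression and pure differential privacy. Privacy is charged only for what is sent, using basic composition. When $\epsilon$ is constant or $\epsilon r\le d$, the resulting population risk is optimal up to logarithms in the worst case over norms, even compared with protocols that communicate without limit.

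Two questions remain. First, when $\epsilon$ is small and $\epsilon r\gg d$, our bounds on the population risk differ by a factor of $\min\{\epsilon^{-1/2},(\epsilon r/d)^{1/2}\}$, apart from logarithms. We also do not claim that the empirical risk bound is optimal for $\epsilon r\gg d$. Second, our nets and codebooks can be exponentially large. We do not know whether the same guarantees can be achieved in polynomial time from a membership oracle for $\mathcal X$.
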